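\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Avg}{\mathbb{A}}
\newcommand{\Sum}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
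\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dual}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Dynamic inverse problems:\\ Global tracking with single-loop online algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop online methods for dynamic Electrical Impedance Tomography (EIT) spend only a few
solver iterations per data frame on the governing PDE. Their existing guarantees are local,
need summable errors, and require shorter steps for slower solvers. We prove that one damped
relaxation sweep per frame, with no adjoint equation, suffices to follow a moving conductivity
\emph{globally}: from any initial guess, for unlimited time, after any abrupt change, and with a
step length that depends on neither the mesh nor the solver. For pixelwise constant
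conductivities and sufficiently many electrodes, the time-averaged error settles exponentially
fast to $O(\delta+s+(s/\eps)^2)$. Here $\delta$ is the noise level, $s$ the change of the
conductivity per frame, and $1-\eps$ the contraction factor of the sweep. With a multigrid cycle
as the sweep, the error is $O(\delta+s)$ at linear cost per frame. We also track resistive
inclusions of unknown shape to any prescribed accuracy, and bound the dynamic regret for every
electrode array. The proofs rest on a matrix-valued regret inequality that the inner iteration
satisfies along every sequence of conductivities, however fast it varies.
\end{abstract}

\section{Introduction and Motivation}

Electrical Impedance Tomography (EIT) infers the conductivity inside a body from currents and
voltages at electrodes on its surface. Its high frame rate suits the monitoring of flows in pipes
and vessels, but leaves little time for computation. On a fine mesh, even one solution of the
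forward partial differential equation (PDE) can take longer than a frame. Jauhiainen, Nabou, and
Valkonen \cite{jnv} therefore propose \emph{single-loop} online methods, which advance the forward
and adjoint PDEs by only a few solver iterations on each frame.

A monitoring system has to start without knowing the conductivity, keep working while the flow
keeps moving, and recover when an inclusion suddenly appears. These situations lie outside the
theory of \cite{jnv}, which needs a good initial iterate and errors whose sum over all frames is
small. Its step length bound also shrinks at least quadratically with the contraction gap of the
inner solver, and its experiments need seven forward sweeps per frame for stability.
We remove all of these restrictions. To do so, we replace the least squares misfit by a one-sided
misfit, and read the currents off the \emph{energy} of the inexact potentials.

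\paragraph{Mathematical model of EIT}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with disjoint electrodes
$\Gamma_1,\dots,\Gamma_L\subset\partial\Omega$ of positive measure and contact impedances
$\zeta_i>0$. For given $0<x_m<x_M$, conductivities belong to
$\cB:=\{x\in L^\infty(\Omega)\mid x_m\le x\le x_M\}$.
Let $\cV\subset H^1(\Omega)$ be a closed subspace, typically a finite element space.
In the Complete Electrode Model (CEM), electrode voltages $\xi\in\R^L$ produce the potential
$\varphi\in\cV$ that solves $A_x\varphi=B\xi$, where
\[
  \dual{A_x\varphi}{\psi}:=\int_\Omega x\nabla\varphi\cdot\nabla\psi
  +\sum_{i=1}^L\frac1{\zeta_i}\int_{\Gamma_i}\varphi\psi
  \quad\text{and}\quad
  \dual{B\xi}{\psi}:=\sum_{i=1}^L\frac{\xi_i}{\zeta_i}\int_{\Gamma_i}\psi .
\]
We treat all voltage patterns together by identifying $u=(u_1,\dots,u_L)\in\cV^L$ with the map
$\xi\mapsto u\xi:=\sum_i\xi_iu_i$. Define symmetric $L\times L$ matrices $D(y,u)$ and $G(x,u)$ by
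\[
  \xi^\top D(y,u)\xi:=\int_\Omega y|\nabla(u\xi)|^2,
  \qquad
  \xi^\top G(x,u)\xi:=\int_\Omega x|\nabla(u\xi)|^2
  +\sum_{i=1}^L\frac1{\zeta_i}\int_{\Gamma_i}(u\xi-\xi_i)^2 .
\]
The \emph{energy} $G$ is affine in $x$, with $G(x+y,u)=G(x,u)+D(y,u)$. Moreover,
$G(x,0)=\Theta:=\diag(|\Gamma_i|/\zeta_i)$. The solution operator and the forward map are
\[
  S(x):=A_x^{-1}B \quad\text{and}\quad \Lambda(x):=G(x,S(x)).
\]
The conductance matrix $\Lambda(x)$ takes electrode voltages to inward electrode currents.
Its derivative is $\Lambda'(x)y=D(y,S(x))$. On frame $k$ we receive a noisy measurement $Y_k$ of
$\Lambda(\hat x^k)$, where $\hat x^k$ is the true conductivity.

\paragraph{Online optimisation framework}

With $M_+$ the positive part of a symmetric matrix $M$, our objective on frame $k$ is
\begin{equation}\label{eq:objective}
  V_k(x):=E_k(x)+R_k(x)
  \quad\text{for}\quad
  E_k(x):=\tfrac12\norm{(Y_k-\Lambda(x))_+}^2
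\end{equation}
and a convex regulariser $R_k$. The data term penalises a conductivity that conducts too little
for some voltage pattern. In our tracking results, $R_k$ contains a positive linear functional that
pushes the other way. Since $\Lambda$ is concave in the Loewner order, $V_k$ is convex.

Convexity alone does not make a single-loop method work. After a poor initialisation or an abrupt
change, the conductivity iterates can move much faster than the inner solver follows. The
potentials are then far from solving the PDE, and the gradient errors are not small.

\paragraph{Contributions}

In Section~\ref{sec:method} we introduce an online method that takes \textbf{one forward sweep and
no adjoint sweep} per frame. Its step length is independent of the mesh and of the contraction
factor $1-\eps$ of the sweep. Our main result is \textbf{global tracking of the true conductivity}
(Theorems~\ref{thm:tracking} and~\ref{thm:pixels}). For pixelwise constant conductivities and a
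sufficiently fine electrode array, it gives, from any initial guess,
\[
  \frac1n\sum_{k=m+1}^{m+n}\norm{x^k-\hat x^k}
  \le C\Bigl(2^{-m/n}+\delta+s+\frac{s^2}{\eps^2}\Bigr)
  \quad\text{for all } m\ge0.
\]
Here $\delta$ bounds the noise, $s$ bounds the change of $\hat x^k$ per frame, the window length is
$n=O(1/\eps+1/(\delta+s))$, and $C$ depends on neither the mesh nor the solver.
We further prove an explicit dynamic regret bound for every electrode array
(Theorem~\ref{thm:regret}), and global tracking of resistive inclusions of unknown shape
(Theorems~\ref{thm:l1} and~\ref{thm:inclusions}). A variant with an implicit conductivity step
converges globally at the linear rate $1-\eps/4$, and for pixel conductivities has no error term
linear in $s$ (Theorem~\ref{thm:implicit}).

The key is Theorem~\ref{thm:inner}. We do not ask the inner iterates to stay near the solutions of
the current PDE. We show that, on average and in the Loewner order, they have nearly as little
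energy as \emph{any fixed} solution $S(z)$, even when both are evaluated at the wrong
conductivities. As the energy is affine in the conductivity, this is all the outer method needs.

The single-loop approach of \cite{jnv} builds on \cite{jv,djv}, and the related regularisation
theory is in \cite{jnv-reg}. For static linear problems, \cite{bhv} prove convergence of one-step
methods for step lengths of order $\eps^4$. That trial potentials give valid constraints on the
conductivity was observed by Berryman and Kohn \cite{bk}. The convex formulation behind
\eqref{eq:objective} is due to Harrach \cite{harrach}, for pixel conductivities and continuum
data, and we use one of his lemmas. It was carried over to the CEM for known, separated inclusions
in \cite{zzh}. Globally convergent static solvers appear in \cite{harrach-global,autoencoder}; they
rely on exact forward maps or semidefinite subproblems, together with global search. Shapes alone can
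also be found frame by frame with monotonicity methods \cite{hu,hm}. Precomputed Galerkin spaces
are used for EIT in \cite{hht}. Our proofs borrow the regret argument of online gradient descent
\cite{zinkevich}, its optimistic refinement \cite{rs}, and, for the implicit step, the gradient
mapping for max-type functions \cite[\S2.3]{nesterov}. We know of no earlier global reconstruction
guarantee for a single-loop method in EIT.

\paragraph{Notation and elementary results}

Symmetric matrices carry the Frobenius inner product and norm. We write $\preceq$ for the Loewner
order, both of matrices and of symmetric operators $\cV\to\cV^*$, and $\dual{\cdot}{\cdot}$ for the
dual pairing. We set $g:=\norm\Theta$. If $-P\preceq M\preceq P$, then $\norm M\le\norm P$, because
$\ip{P-M}{P+M}\ge0$. We have
\begin{equation}\label{eq:pospart}
  \norm{M_+}=\max_{Z\succeq0,\,\norm Z\le1}\ip ZM
  \quad\text{and}\quad
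  \tfrac12\norm{M_+}^2=\max_{Z\succeq0}\bigl(\ip ZM-\tfrac12\norm Z^2\bigr).
\end{equation}
Both functions are thus convex and Loewner-increasing. The second has the $1$-Lipschitz gradient
$M\mapsto M_+$. For $u\in\cV^L$ and symmetric $A:\cV\to\cV^*$, we write
$[u]_A:=(\dual{Au_i}{u_j})_{i,j}$ for the Gram matrix, and use the same notation with $\cV$ and
$\cV^*$ exchanged. If $A\succeq0$, then $[u+v]_A\preceq2[u]_A+2[v]_A$.
The $\{0,\infty\}$-valued indicator function of a set $\cC$ is $\iota_\cC$.

\section{An adjoint-free online forward-backward method}\label{sec:method}

For a closed subspace $W\subset\cV$, let $S_W(x)\in W^L$ be the Galerkin solution of $A_xu=B$ in
$W$, and set $\Lambda_W(x):=G(x,S_W(x))$. On frame $k$, Algorithm~\ref{alg} replaces $E_k$ by the
\emph{Ritz model}
\[
  \tilde E_k(x):=\tfrac12\norm{(Y_k-\Lambda_{W_k}(x))_+}^2,
\]
where $W_k$ is spanned by the $2L$ components of the last two inner iterates. Its gradient is given by
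\begin{equation}\label{eq:gradient}
  \ip{\nabla\tilde E_k(x)}{y}=-\ip{(Y_k-\Lambda_{W_k}(x))_+}{D(y,S_{W_k}(x))}.
\end{equation}
Evaluating it takes one linear system of size at most $2L$. By reciprocity, the forward potentials
also serve as the adjoint ones.

\begin{algorithm}[ht]
\caption{Single-sweep online forward-backward splitting}\label{alg}
\begin{algorithmic}[1]
  \Require A set $\cC$, regularisers $R_k$, a splitting operator $N$, and a step length $\tau$.
  \State Take any $x^0\in\cC$. Set $u^{-1}:=0$ and $u^0:=N^{-1}B$.
  \For{$k=1,2,\dots$}
    \State Choose $\breve x^k\in\cC$, for example $\breve x^k:=x^{k-1}$ \Comment{prediction}
    \State $W_k:=\operatorname{span}\{u^{k-1}_i,u^{k-2}_i\mid i=1,\dots,L\}$ \Comment{Ritz space}
    \State $x^k:=\prox_{\tau R_k}\bigl(\breve x^k-\tau\nabla\tilde E_k(\breve x^k)\bigr)$
      \Comment{conductivity step}
    \State $u^k:=u^{k-1}-N^{-1}(A_{x^k}u^{k-1}-B)$ \Comment{one sweep}
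  \EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions and basic setup}

The first assumption is in force throughout.

\begin{assumption}[Basic structure]\label{ass:basic}\leavevmode
\begin{enumerate}
  \item $X\subset L^\infty(\Omega)$ is a Hilbert space with $\norm y_{L^\infty}\le\ell x_m\norm y$ for
    all $y\in X$, and $\cC:=X\cap\cB$ is nonempty. Each $R_k$ is convex and lower semicontinuous
    with domain $\cC$.
  \item The data $Y_k$ are symmetric with $\norm{Y_k}\le g$.
  \item $N:\cV\to\cV^*$ is bounded and symmetric, and, for some $\eps>0$,
    \[
      \eps N\preceq A_{x_m}\quad\text{and}\quad A_{x_M}\preceq\frac{x_m}{8x_M}N .
    \]
  \item The step length satisfies $0<\tau\le1/(5\lambda)$ for $\lambda:=\ell^2g^2$.
\end{enumerate}
\end{assumption}

Exact data satisfy (ii), so enforcing it by projection does not increase the noise.
Condition (iv) involves neither $\cV$ nor $N$.

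\begin{example}[Standard sweeps]
If $\eps_0N_0\preceq A_{x_M}\preceq N_0$, then $N=8(x_M/x_m)N_0$ satisfies (iii) with
$\eps=\eps_0(x_m/x_M)^2/8$. For linear elements on quasi-uniform meshes of width $h$, the symmetric
Gauss--Seidel splitting of $A_{x_M}$ has $\eps_0$ of order $h^2$. A uniformly convergent symmetric
multigrid cycle has $\eps_0$ of order one. In both cases, the sweep and the Ritz model cost
$O(L^2\dim\cV)$ operations per frame. One can also factorise $N_0=A_{x_M}$ once and for all.
\end{example}

Reconstruction requires the data to carry enough information about the set $\cT$ of possible true
conductivities. We express this by two source conditions with positive source elements.
They do not restrict the iterates, and we \emph{prove} both in Section~\ref{sec:source}.

\begin{assumption}[Positive source condition]\label{ass:source}
$X$ is finite-dimensional, $\cT\subset\cC$, and $c\in X$ and $\beta>0$ are such that, for all
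$z\in\cT$ and $p\in X$ with $\norm p\le1$, some $Z\succeq I$ with $\norm Z\le\beta$ satisfies
\[
  \ip{Z}{\Lambda'(z)y}=\ip{c-p}{y}\quad\text{for all } y\in X.
\]
\end{assumption}

\begin{assumption}[Approximate source condition]\label{ass:approx}
$\cT\subset\cB$ and $\omega,\beta>0$ are such that, for all $z\in\cT$, some $Z\succeq0$ with
$\norm Z\le\beta$ satisfies
\[
  \norm{x-z}_{L^1}\le\omega+\int_\Omega(x-z)-\ip{Z}{\Lambda'(z)(x-z)}\quad\text{for all }x\in\cB.
\]
\end{assumption}

\subsection{Regret and tracking}

We now state the main results, which we prove in Section~\ref{sec:proofs}. Set
\[
  \theta:=\eps/4,\qquad q:=1-\theta,\qquad\text{and}\qquad \mu_k:=\norm{\breve x^k-x^{k-1}}.
\]
The regret bound needs no source condition. It concerns the running averages
$\tilde x^0:=x^0$ and $\tilde x^k:=q\tilde x^{k-1}+\theta x^k$, and the \emph{exact} objectives $V_k$.

\begin{theorem}[Global dynamic regret]\label{thm:regret}
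Let $R_k=R\ge0$ for all $k$. Then, for all $n\ge1$ and $z^0,\dots,z^n\in\cC$,
\begin{align*}
  \sum_{k=1}^n\bigl(V_k(\tilde x^k)-V_k(z^k)\bigr)
  &\le\frac{\norm{x^0-z^0}^2}{2\tau}
  +\sum_{k=1}^n\Bigl(\frac{\norm{\breve x^k-z^k}^2-\norm{x^{k-1}-z^{k-1}}^2}{2\tau}+\lambda\mu_k^2\Bigr)\\
  &\quad+\frac4\eps\Bigl(2g^2+R(x^0)+g\sum_{k=2}^n\norm{Y_k-Y_{k-1}}\Bigr).
\end{align*}
\end{theorem}

For true conductivities $\hat x^0,\hat x^1,\ldots\in\cC$, define the reconstruction error, the
noise level, the speed, and the prediction error by
\begin{align*}
  e_k&:=\norm{x^k-\hat x^k}, & \delta_k&:=\norm{Y_k-\Lambda(\hat x^k)},\\
  s_k&:=\norm{\hat x^k-\hat x^{k-1}}, & \pi_k&:=(\norm{\breve x^k-\hat x^k}-e_{k-1})_+ .
\end{align*}
The noise level includes the discretisation error. For the identity predictor
$\breve x^k=x^{k-1}$, we have $\mu_k=0$ and $\pi_k\le s_k$. We write $\Delta:=\diam\cC$, and call a
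constant \emph{structural} if it depends only on $\beta$, $\ell$, $\Theta$, $\Delta$, and
$x_M/x_m$. The letter $C$ denotes structural constants, which may change from line to line.

\begin{theorem}[Global tracking]\label{thm:tracking}
Suppose Assumption~\ref{ass:source} holds. There are structural constants $C,\kappa>0$ with the
following property. Let $\hat x^k\in\cT$ for all $k$, and
\begin{equation}\label{eq:reg}
  R_k=\alpha\bigl(\ip c\cdot+\rho_k\bigr)+\iota_\cC,
\end{equation}
where $0<\alpha\le g/\beta$ and $\rho_k:X\to\R$ is convex and $\kappa$-Lipschitz.
Then, for every $x^0\in\cC$ and all $m\ge0$ and $n\ge1$,
\[
  \sum_{k=m+1}^{m+n}\norm{x^k-\hat x^k}
  \le C\Bigl(\frac1\eps+\frac1{\alpha\tau}\Bigr)+C\sum_{k=m+1}^{m+n}d_k,
\]
where
\[
  d_k:=\alpha+\frac{\delta_k^2}{\alpha}
  +\min\Bigl\{\frac{s_k}\eps,\frac{s_k^2}{\eps^2}\Bigr\}
  +\mu_k^2+\Bigl(\frac{\pi_k}{\alpha\tau}-\kappa\Bigr)_+ .
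\]
\end{theorem}

Nothing before frame $m$ enters the bound. The method therefore recovers from any jump of the
conductivity and from any stretch of corrupted data. The solver time $1/\eps$ and the optimisation
time $1/(\alpha\tau)$ are added, not multiplied.

\begin{corollary}[Persistent motion and noise]\label{cor:persistent}
In Theorem~\ref{thm:tracking}, use the identity predictor and $\tau=1/(5\lambda)$. Suppose that
$\delta_k\le\delta$ and $s_k\le s$ for all $k$, and that $\alpha=\delta+s/(\kappa\tau)\in(0,g/\beta]$.
Then there is $n\le C(1/\eps+1/\alpha)$ such that
\[
  \frac1n\sum_{k=m+1}^{m+n}\norm{x^k-\hat x^k}\le C\Bigl(2^{-m/n}+\delta+s+\frac{s^2}{\eps^2}\Bigr)
  \quad\text{for all } m\ge0.
\]
\end{corollary}

\begin{remark}[Total variation]
We may take $\rho_k=0$, or a small multiple of the total variation. As $\rho_k$ may depend on past
iterates, we may also take the linear functional generated by the dual iterate for that total
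variation term. The conductivity step then has the form of the primal step in \cite{jnv}.
\end{remark}

For inclusions, the regulariser is simply the total conductivity.

\begin{theorem}[Global tracking in $L^1$]\label{thm:l1}
Suppose Assumption~\ref{ass:approx} holds and $X$ is finite-dimensional. Let
$\hat x^k\in\cT\cap X$ and $R_k(x)=\alpha\int_\Omega x+\iota_\cC(x)$ with $0<\alpha\le g/\beta$. Set
$\tilde s_k:=2\norm{\hat x^k-\hat x^{k-1}}_{L^1}+\beta\norm{\Lambda(\hat x^k)-\Lambda(\hat x^{k-1})}$.
Then, for every $x^0\in\cC$ and all $m\ge0$ and $n\ge1$,
\[
  \sum_{k=m+1}^{m+n}\norm{x^k-\hat x^k}_{L^1}
  \le\frac{4\beta g}\eps+\frac{\Delta^2}{2\alpha\tau}
  +\sum_{k=m+1}^{m+n}\Bigl(\omega+\frac{(\delta_k+\alpha\beta)^2}{2\alpha}
  +\frac{4\tilde s_k}{\eps}+\beta g\ell^2\mu_k^2+\frac{\Delta\pi_k}{\alpha\tau}\Bigr).
\]
\end{theorem}

\section{Online energy estimation}\label{sec:energy}

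We first show that every Ritz model is a convex minorant of $E_k$, with a smoothness bound that does
not depend on the quality of the subspace. We then show that the sweeps make these minorants
tight enough on average.

\subsection{Smoothness of Ritz models}

The next facts are standard for a fixed space; compare \cite[Lemmas 2 and 7]{harrach-global}.
We need them uniformly in $W$.

\begin{lemma}\label{lem:ritz}
Let $W\subset\cV$ be a closed subspace, $x,x'\in\cB$, and $t:=\norm{x'-x}_{L^\infty}/x_m$. Then:
\begin{enumerate}
  \item $G(x,u)=\Lambda_W(x)+[u-S_W(x)]_{A_x}$ for all $u\in W^L$.
  \item $0\preceq\Lambda(x)\preceq\Lambda_W(x)\preceq\Theta$, as well as
    $[S_W(x)]_{A_x}\preceq\Theta$ and $x_mD(1,S_W(x))\preceq\Theta$.
  \item $0\preceq G(x',S_W(x))-\Lambda_W(x')=[S_W(x)-S_W(x')]_{A_{x'}}\preceq t^2\Theta$.
  \item $\norm{\Lambda_W(x')-\Lambda_W(x)}\le tg$.
\end{enumerate}
\end{lemma}

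\begin{proof}
We have $\xi^\top G(x,u)\xi=\dual{A_xu\xi}{u\xi}-2\dual{B\xi}{u\xi}+\xi^\top\Theta\xi$.
Expanding this quadratic in $u\xi$ about its minimiser $S_W(x)\xi$ over $W$ gives (i).
For (ii), apply (i) in $\cV$ with $u=S_W(x)$ and in $W$ with $u=0$, and note that
$G(x,u)\succeq x_mD(1,u)\succeq0$.

The equality in (iii) is (i). For $\varphi:=(S_W(x)-S_W(x'))\xi$, the Galerkin equations and (ii) give
\[
  \dual{A_{x'}\varphi}{\varphi}=\int_\Omega(x'-x)\nabla(S_W(x)\xi)\cdot\nabla\varphi
  \le t\,(\xi^\top\Theta\xi)^{1/2}\dual{A_{x'}\varphi}{\varphi}^{1/2},
\]
which proves the upper bound. Finally, (iii) and (ii) yield
$\Lambda_W(x')-\Lambda_W(x)\preceq D(x'-x,S_W(x))\preceq t\Theta$.
Exchanging $x$ and $x'$, we obtain (iv).
\end{proof}

\begin{lemma}[Conductivity step]\label{lem:outer}
For all $k\ge1$ and $z\in\cC$,
\[
  R_k(x^k)+\tilde E_k(x^k)+\lambda\norm{x^k-\breve x^k}^2
  \le V_k(z)+\frac{\norm{\breve x^k-z}^2-\norm{x^k-z}^2}{2\tau}.
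\]
\end{lemma}

\begin{proof}
Write $W=W_k$, $\breve x=\breve x^k$, $y=x^k-\breve x$, and $Z=(Y_k-\Lambda_W(\breve x))_+$.
Since $\Lambda_W\succeq0$, we have $\norm Z\le\norm{Y_k}\le g$.
By the smoothness of $\frac12\norm{(\cdot)_+}^2$, Lemma~\ref{lem:ritz}\,(iii) and (iv), and
\eqref{eq:gradient},
\begin{align*}
  \tilde E_k(x^k)
  &\le\tilde E_k(\breve x)+\ip{Z}{\Lambda_W(\breve x)-\Lambda_W(x^k)}+\tfrac\lambda2\norm y^2\\
  &\le\tilde E_k(\breve x)+\ip{\nabla\tilde E_k(\breve x)}{y}+\tfrac{3\lambda}2\norm y^2 .
\end{align*}
By monotonicity, convexity, and Lemma~\ref{lem:ritz}\,(ii) and (iii),
\[
  E_k(z)\ge\tilde E_k(z)\ge\tilde E_k(\breve x)+\ip{Z}{\Lambda_W(\breve x)-\Lambda_W(z)}
  \ge\tilde E_k(\breve x)+\ip{\nabla\tilde E_k(\breve x)}{z-\breve x}.
\]
The proximal step satisfies
\[
  R_k(x^k)-R_k(z)+\ip{\nabla\tilde E_k(\breve x)}{x^k-z}
  \le\frac{\norm{\breve x-z}^2-\norm{x^k-z}^2-\norm y^2}{2\tau}.
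\]
We combine the three inequalities and use $1/(2\tau)-3\lambda/2\ge\lambda$.
\end{proof}

\subsection{Regret of the inner solver}

For $x\in\cB$ and $u\in\cV^L$, define
\[
  T(x,u):=G(x,u)-[A_xu-B]_{N^{-1}}.
\]

\begin{lemma}[One sweep]\label{lem:sweep}
Let $u^+:=u-N^{-1}(A_xu-B)$. Then, for all $v\in\cV^L$,
\begin{equation}\label{eq:identity}
  T(x,u)+[u-v]_{A_x}+[u^+-v]_N=G(x,v)+[u-v]_N .
\end{equation}
Moreover, $\Lambda(x)\preceq T(x,u)\preceq G(x,u)$.
\end{lemma}

\begin{proof}
Fix $\xi\in\R^L$, and set $r:=(A_xu-B)\xi$ and $\varphi:=(u-v)\xi$. Then
\begin{align*}
  \xi^\top[u^+-v]_N\xi&=\dual{N\varphi}\varphi-2\dual r\varphi+\dual{r}{N^{-1}r},\\
  \xi^\top G(x,v)\xi&=\xi^\top G(x,u)\xi-2\dual r\varphi+\dual{A_x\varphi}\varphi .
\end{align*}
Subtracting gives \eqref{eq:identity}. With $v=u^+$ it reads
$T(x,u)=G(x,u^+)+[u-u^+]_{N-A_x}\succeq\Lambda(x)$. The upper bound holds by definition.
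\end{proof}

For a sequence $(f_j)_{j\ge1}$ of numbers, vectors, or matrices, we introduce the discounted average
\[
  \Avg_kf_j:=\theta\sum_{j=1}^kq^{k-j}f_j .
\]
Its weights sum to $1-q^k$, and $\tilde x^k=q^kx^0+\Avg_kx^j$.
The following theorem takes the place of the tracking inequalities of \cite{jnv}.
The conductivities in it are arbitrary.

\begin{theorem}[Regret in the Loewner order]\label{thm:inner}
Let $x^0,x^1,\ldots\in\cB$, $u^{-1}=0$, and $u^j=u^{j-1}-N^{-1}(A_{x^j}u^{j-1}-B)$ for $j\ge0$.
For $j\ge1$, let either
\begin{enumerate}[label=(\alph*)]
  \item $M_j:=\Lambda_{W_j}(x^j)$ and $t_j:=\norm{x^j-x^{j-1}}_{L^\infty}^2/(2x_m^2)$, or
  \item $M_j:=T(x^j,u^{j-1})$ and $t_j:=0$.
\end{enumerate}
Then $\eps[u^j]_N\preceq\Theta$ for all $j$. Moreover, for all $k\ge1$, $z\in\cB$, and $v=S(z)$,
\begin{equation}\label{eq:inner}
  \Avg_k\Bigl(M_j-G(x^j,v)+\tfrac14[u^{j-1}-v]_{A_{x_m}}-t_j\Theta\Bigr)
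  \preceq\theta q^k[u^0-v]_N\preceq q^k\Theta .
\end{equation}
\end{theorem}

\begin{proof}
Taking $v=0$ in \eqref{eq:identity} and using $T\succeq0$ gives
$[u^j]_N\preceq(1-\eps)[u^{j-1}]_N+\Theta$. Hence $\eps[u^j]_N\preceq\Theta$ by induction.
Now let $v=S(z)$. Then also $\eps[v]_N\preceq[v]_{A_z}\preceq\Theta$, so
$\theta[u^0-v]_N\preceq\Theta$. This is the second inequality in \eqref{eq:inner}.

We claim that
\begin{equation}\label{eq:claim}
  M_j\preceq T(x^j,u^{j-1})+\tfrac12[u^{j-1}-v]_{A_{x_m}}+t_j\Theta .
\end{equation}
This is trivial in case (b). In case (a), put $a:=x_m/(8x_M)$, $y:=x^j-x^{j-1}$,
$w:=u^{j-1}-u^{j-2}$, and $\bar u:=u^{j-1}+w\in W_j^L$.
Using \eqref{eq:identity} with $\bar u$ in place of $v$, and then Lemma~\ref{lem:ritz}\,(i), we get
\[
  T(x^j,u^{j-1})=G(x^j,\bar u)+[w]_{N-A_{x^j}}-[u^j-\bar u]_N
  \succeq M_j+(1-a)[w]_N-[u^j-\bar u]_N .
\]
Subtracting two consecutive sweeps shows that
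\[
  u^j-\bar u=-N^{-1}\bigl((A_{x^j}-A_{x^{j-1}})u^{j-1}+A_{x^{j-1}}w\bigr).
\]
Since $0\preceq A_{x^{j-1}}\preceq aN$, we have $[A_{x^{j-1}}w]_{N^{-1}}\preceq a^2[w]_N$.
Since $x_M\norm{\nabla\varphi}_{L^2}^2\le a\dual{N\varphi}\varphi$ for $\varphi\in\cV$, the
Cauchy--Schwarz inequality gives
$[(A_{x^j}-A_{x^{j-1}})u^{j-1}]_{N^{-1}}\preceq(a/x_M)D(y^2,u^{j-1})$.
As $2a^2\le1-a$, it follows that
\[
  M_j-T(x^j,u^{j-1})\preceq\frac{x_m}{4x_M^2}D(y^2,u^{j-1})
  \preceq\frac{x_m}{2x_M^2}\bigl(D(y^2,u^{j-1}-v)+D(y^2,v)\bigr).
\]
We use $|y|\le x_M$ in the first term and $x_mD(1,v)\preceq\Theta$ in the second.
This proves \eqref{eq:claim}.

Inserting \eqref{eq:claim} into \eqref{eq:identity}, and using $A_{x^j}\succeq A_{x_m}$ and
$\frac14A_{x_m}\succeq\theta N$, we obtain
\[
  M_j-G(x^j,v)+\tfrac14[u^{j-1}-v]_{A_{x_m}}-t_j\Theta\preceq q[u^{j-1}-v]_N-[u^j-v]_N .
\]
After multiplication by $\theta q^{k-j}$, the right-hand sides telescope over $j=1,\dots,k$.
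\end{proof}

Each $M_j$ is an upper bound for $\Lambda(x^j)$. Their average nevertheless yields a \emph{lower}
bound for the exact forward map.

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:inner},
$\Lambda(\tilde x^k)\succeq\Avg_k(M_j-t_j\Theta)-q^k\Theta$.
\end{corollary}

\begin{proof}
Take $v=S(\tilde x^k)$ in \eqref{eq:inner}. Since $G(\cdot,v)$ is affine,
$\Avg_kG(x^j,v)=\Lambda(\tilde x^k)-q^kG(x^0,v)\preceq\Lambda(\tilde x^k)$.
\end{proof}

\begin{remark}[Time origin]\label{rem:shift}
The proof of \eqref{eq:inner} uses the initialisation only through the bound
$\eps[u^0]_N\preceq\Theta$ and the fact that $u^0$ arises from $u^{-1}$ by a sweep at $x^0$.
Both hold on every frame. It therefore suffices to prove the tracking estimates for $m=0$.
\end{remark}

\section{Composed regret and tracking estimates}\label{sec:proofs}

Unless stated otherwise, $M_j$ and $t_j$ are as in Theorem~\ref{thm:inner}\,(a). Then
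\begin{equation}\label{eq:tk}
  \tilde E_k(x^k)=\tfrac12\norm{(Y_k-M_k)_+}^2
  \quad\text{and}\quad
  t_k\le\ell^2\bigl(\norm{x^k-\breve x^k}^2+\mu_k^2\bigr).
\end{equation}

\subsection{Regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $Z:=(Y_k-\Lambda(\tilde x^k))_+$, so that $\norm Z\le g$. Corollary~\ref{cor:lower} and
\eqref{eq:pospart} give
\begin{align*}
  E_k(\tilde x^k)&=\ip{Z}{Y_k-\Lambda(\tilde x^k)}-\tfrac12\norm Z^2\\
  &\le g\norm{Y_k-\Avg_kY_j}+\Avg_k\bigl(\ip Z{Y_j-M_j}-\tfrac12\norm Z^2+g^2t_j\bigr)+g^2q^k\\
  &\le g\norm{Y_k-\Avg_kY_j}+\Avg_k\bigl(\tilde E_j(x^j)+g^2t_j\bigr)+g^2q^k .
\end{align*}
By convexity, $R(\tilde x^k)\le q^kR(x^0)+\Avg_kR(x^j)$. With $Y_0:=0$, induction shows that
$Y_k-\Avg_kY_j=\sum_{j=1}^kq^{k-j+1}(Y_j-Y_{j-1})$. Since $\sum_{i\ge0}q^i=1/\theta$, and all
averaged terms are nonnegative, summation yields
\[
  \sum_{k=1}^nV_k(\tilde x^k)\le\sum_{k=1}^n\bigl(R(x^k)+\tilde E_k(x^k)+g^2t_k\bigr)
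  +\frac1\theta\Bigl(2g^2+R(x^0)+g\sum_{k=2}^n\norm{Y_k-Y_{k-1}}\Bigr).
\]
We bound the first sum on the right by \eqref{eq:tk} and Lemma~\ref{lem:outer} with $z=z^k$.
\end{proof}

\subsection{Tracking}

The inner and outer estimates are linked by the gap
\[
  \gamma_k:=\ip c{x^k-\hat x^k}+\beta\norm{(\Lambda(\hat x^k)-M_k)_+}+\beta gt_k,
\]
which can have either sign. The conductivity step bounds it from above, whatever the potentials.

\begin{lemma}\label{lem:gap}
Let $R_k$ have the form \eqref{eq:reg} for any $c\in X$, $\kappa\ge0$, and $0<\alpha\le g/\beta$. Then
\[
  \gamma_k\le\kappa e_k+\frac{(\delta_k+\alpha\beta)^2}{2\alpha}+\beta g\ell^2\mu_k^2
  +\frac{e_{k-1}^2-e_k^2}{2\alpha\tau}
  +\frac{\pi_k}{\alpha\tau}\min\Bigl\{\Delta,\,e_{k-1}+\frac{\pi_k}2\Bigr\}.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:outer} with $z=\hat x^k$, where $E_k(\hat x^k)\le\delta_k^2/2$.
Young's inequality gives
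\[
  \tilde E_k(x^k)\ge\alpha\beta\norm{(Y_k-M_k)_+}-\tfrac12\alpha^2\beta^2
  \ge\alpha\beta\norm{(\Lambda(\hat x^k)-M_k)_+}-\alpha\beta\delta_k-\tfrac12\alpha^2\beta^2 .
\]
By \eqref{eq:tk} and $\alpha\beta\le g$, we have
$\alpha\beta gt_k\le\lambda\norm{x^k-\breve x^k}^2+\alpha\beta g\ell^2\mu_k^2$. Finally,
$\rho_k(\hat x^k)-\rho_k(x^k)\le\kappa e_k$, and
\[
  \norm{\breve x^k-\hat x^k}^2-e_{k-1}^2\le\pi_k\bigl(\norm{\breve x^k-\hat x^k}+e_{k-1}\bigr)
  \le\pi_k\min\{2\Delta,\,2e_{k-1}+\pi_k\}.
\]
Combining these estimates and dividing by $\alpha$ proves the claim.
\end{proof}

Conversely, the gap controls both the conductivity and the potentials. We compare the latter with
the solution for the \emph{true} conductivity, setting
\[
  \eta_k:=\tr[u^{k-1}-S(\hat x^k)]_{A_{x_m}}
  \quad\text{and}\quad
  \sigma_k:=\Avg_k\norm{\hat x^j-\hat x^k}^2+q^k\norm{\hat x^1-\hat x^k}^2 .
\]
Note that $\eta_k$ is a squared error, while $e_k$ is not.

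\begin{lemma}\label{lem:errors}
Suppose Assumption~\ref{ass:source} holds, and let $x^k\in\cC$ and $\hat x^k\in\cT$ be arbitrary.
In both cases of Theorem~\ref{thm:inner}, for structural $C_1,C_2$ and all $k\ge1$,
\begin{align}
  e_k&\le2\gamma_k+C_1\eta_k,\label{eq:e}\\
  \Avg_k\eta_j&\le8\Avg_k\gamma_j+C_2\bigl(q^k\min\{\eta_1,1\}+\sigma_k\bigr).\label{eq:eta}
\end{align}
Consequently, with $C_3:=2+8(C_1+1)$,
\begin{equation}\label{eq:summed}
  \sum_{k=1}^n(e_k+\eta_k)\le C_3\sum_{k=1}^n\gamma_k+\frac C\eps\min\{\eta_1,1\}
  +C\sum_{k=2}^n\min\Bigl\{\frac{s_k}\eps,\frac{s_k^2}{\eps^2}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$, and write $v:=S(\hat x^k)$, $w:=u^{k-1}-v$, and $y:=x^k-\hat x^k$.
In both cases, $M_k\preceq G(x^k,u^{k-1})$. By Lemma~\ref{lem:ritz}\,(i),
\[
  G(x^k,u^{k-1})=\Lambda(\hat x^k)+[w]_{A_{\hat x^k}}+D(y,v+w).
\]
We expand the last term and apply Young's inequality to its mixed part. Using
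$|y|\le\ell x_me_k$ and $x_mD(1,v)\preceq\Theta$, we get, for any $b>0$,
\[
  M_k\preceq\Lambda(\hat x^k)+\Lambda'(\hat x^k)y+[w]_{A_{x^k}}
  +\ell e_k\bigl(b\Theta+b^{-1}[w]_{A_{x_m}}\bigr).
\]
Take $b=1/(2\beta g\ell)$. Test with the matrix $Z$ of Assumption~\ref{ass:source} for $z=\hat x^k$
and $p=y/e_k$, or $p=0$ if $y=0$. This yields
\[
  -\beta\norm{(\Lambda(\hat x^k)-M_k)_+}
  \le\ip cy-e_k+\frac{e_k}2+\Bigl(\frac{\beta x_M}{x_m}+2\beta^2g\ell^2\Delta\Bigr)\eta_k,
\]
which implies \eqref{eq:e}.

Next, let $Z$ correspond to $z=\hat x^k$ and $p=0$. We have
$G(x^j,v)=G(\hat x^j,v)+\Lambda'(\hat x^k)(x^j-\hat x^j)$, and Lemma~\ref{lem:ritz}\,(iii) gives
$G(\hat x^j,v)\preceq\Lambda(\hat x^j)+\ell^2\norm{\hat x^j-\hat x^k}^2\Theta$. Hence
\[
  \ip{Z}{G(x^j,v)-M_j+t_j\Theta}\le\gamma_j+\beta g\ell^2\norm{\hat x^j-\hat x^k}^2 .
\]
Testing \eqref{eq:inner} with $Z\succeq I$ therefore shows that
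\begin{equation}\label{eq:tested}
  \tfrac14\Avg_k\tr[u^{j-1}-v]_{A_{x_m}}
  \le\Avg_k\gamma_j+\beta g\ell^2\sigma_k+\theta q^k\ip Z{[u^0-v]_N}.
\end{equation}
Again by Lemma~\ref{lem:ritz}\,(iii),
$\tr[S(\hat x^j)-v]_{A_{x_m}}\le\ell^2\norm{\hat x^j-\hat x^k}^2\tr\Theta$. Thus
\[
  \eta_j\le2\tr[u^{j-1}-v]_{A_{x_m}}+C\norm{\hat x^j-\hat x^k}^2 .
\]
The last term of \eqref{eq:tested} is at most $\beta gq^k$ by \eqref{eq:inner}. As
$\theta N\preceq\frac14A_{x_m}$, it is also at most $Cq^k(\eta_1+\norm{\hat x^1-\hat x^k}^2)$.
This proves \eqref{eq:eta}.

Finally, we apply the positive functional $\Sum_n$ of Lemma~\ref{lem:avg} to \eqref{eq:eta}.
This bounds $\sum_{k=1}^n\eta_k$ by $8\sum_{k=1}^n\gamma_k$ plus terms of the form of the last two in
\eqref{eq:summed}. Since $e_k+\eta_k\le2\gamma_k+(C_1+1)\eta_k$, we obtain \eqref{eq:summed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
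Set $\kappa:=1/(4C_3)$ and $b_k:=(\pi_k/(\alpha\tau)-\kappa)_+$, so that
$\pi_k\le\alpha\tau(\kappa+b_k)$. As $\alpha$ and $\tau$ have structural upper bounds, the last term
in Lemma~\ref{lem:gap} is at most
\[
  \kappa(e_{k-1}+\pi_k/2)+\Delta b_k\le\kappa e_{k-1}+C(\alpha+b_k).
\]
Summing the lemma thus gives
\[
  \sum_{k=1}^n\gamma_k\le2\kappa\sum_{k=1}^ne_k+\kappa e_0+\frac{\Delta e_0}{2\alpha\tau}
  +C\sum_{k=1}^nd_k .
\]
We insert this into \eqref{eq:summed} and absorb $2\kappa C_3\sum_ke_k=\frac12\sum_ke_k$ on the left.
With $\Phi_m:=e_m+\min\{\eta_{m+1},1\}$ and Remark~\ref{rem:shift}, we obtain, for a structural $C_4\ge1$,
\begin{equation}\label{eq:final}
  \sum_{k=m+1}^{m+n}(e_k+\eta_k)
  \le C_4\Bigl(\frac1\eps+\frac1{\alpha\tau}\Bigr)\Phi_m+C_4\sum_{k=m+1}^{m+n}d_k .
\end{equation}
It remains to note that $\Phi_m\le\Delta+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:persistent}]
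We have $\mu_k=0$, $\delta_k\le\alpha$, and $\pi_k\le s\le\kappa\alpha\tau$. Hence
$d_k\le\bar d:=2\alpha+s^2/\eps^2$. Let $n:=\lceil2C_4(1/\eps+1/(\alpha\tau))\rceil$.
Applying \eqref{eq:final} on $l+1$ frames gives
\begin{equation}\label{eq:window}
  \sum_{k=m+1}^{m+l}\Phi_k\le\frac n2\Phi_m+C_4(l+1)\bar d\quad\text{for all } m\ge0,\ l\ge1 .
\end{equation}
Taking $l=n$, we find for each $m$ an $m'\in(m,m+n]$ with $\Phi_{m'}\le\frac12\Phi_m+2C_4\bar d$.
Iteration from $m_0=0$ produces indices $m_i<m_{i+1}\le m_i+n$ with
$\Phi_{m_i}\le2^{-i}(\Delta+1)+4C_4\bar d$. Given $m$, choose $i$ with $m_i\le m<m_{i+1}$.
Then $i>m/n-1$ and $m+n<m_i+2n$. As $e_k\le\Phi_k$, the claim follows from \eqref{eq:window} at
$m_i$ with $l=2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Let $c\in X$ represent $y\mapsto\int_\Omega y$. Fix $k$, set $v:=S(\hat x^k)$, and take $Z$ from
Assumption~\ref{ass:approx} for $z=\hat x^k$. Then
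\[
  \norm{x^j-\hat x^k}_{L^1}\le\omega+\ip c{x^j-\hat x^k}+\ip Z{\Lambda(\hat x^k)-G(x^j,v)} .
\]
For $j\le k$, replacing $\hat x^k$ by $\hat x^j$ in its three explicit occurrences costs at most
$\sum_{i=j+1}^k\tilde s_i$. Averaging and using \eqref{eq:inner}, we get
\[
  \Avg_k\bigl(\norm{x^j-\hat x^j}_{L^1}-\omega-\gamma_j\bigr)
  \le\beta gq^k+\sum_{i=2}^kq^{k-i}\tilde s_i .
\]
By Lemma~\ref{lem:avg}\,(i), therefore,
\[
  \sum_{k=1}^n\norm{x^k-\hat x^k}_{L^1}
  \le n\omega+\sum_{k=1}^n\gamma_k+\frac1\theta\Bigl(\beta g+\sum_{k=2}^n\tilde s_k\Bigr).
\]
Lemma~\ref{lem:gap} with $\kappa=0$ and Remark~\ref{rem:shift} complete the proof.
\end{proof}

\subsection{Implicit conductivity steps}

The transient $1/(\alpha\tau)$ and the term linear in $s$ are caused by the gradient step.
They disappear if, for a convex $R:\cB\to\R\cup\{\infty\}$ and a noise bound $\delta\ge0$, we replace
lines 3--5 of Algorithm~\ref{alg} by
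\begin{equation}\label{eq:implicit}
  x^k\in\operatorname*{arg\,min}\{R(x)\mid x\in\cB,\ T(x,u^{k-1})\succeq Y_k-\delta I\}.
\end{equation}
The map $T(\cdot,u^{k-1})$ is a Loewner-concave quadratic, so this is a convex problem that does not
involve $A_x^{-1}$. On a finite-dimensional $X$, assembling it takes $\dim X+1$ applications of
$N^{-1}$ to $L$-tuples, after which its size does not depend on the mesh.

\begin{theorem}[Global linear convergence at the solver's rate]\label{thm:implicit}
Let the iterates $x^k$ satisfy \eqref{eq:implicit}.
\begin{enumerate}
  \item Let $Y_k=Y$, $\delta=0$, and $R(x^0)<\infty$. Then, for every $z\in\cB$ with
    $\Lambda(z)\succeq Y$ and $R(z)<\infty$,
    \[
      R(\tilde x^k)-R(z)\le q^k\bigl(R(x^0)-R(z)\bigr)
      \quad\text{and}\quad \Lambda(\tilde x^k)\succeq Y-2q^k\Theta .
    \]
  \item Let Assumption~\ref{ass:source} hold, $R=\ip c\cdot+\iota_\cC$, $\hat x^k\in\cT$,
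    $\delta_k\le\delta$, and $s_k\le s$. Then \eqref{eq:implicit} is solvable, and, for all
    $m\ge0$ and $n,k\ge1$,
    \[
      \frac1n\sum_{j=m+1}^{m+n}e_j\le C\Bigl(\frac1{n\eps}+\delta+\frac{s^2}{\eps^2}\Bigr)
      \quad\text{and}\quad
      e_k\le\frac C\eps\Bigl(q^k+\delta+\frac{s^2}{\eps^2}\Bigr).
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
We use case (b) of Theorem~\ref{thm:inner}.

(i): As $T\succeq\Lambda$, the point $z$ is feasible in \eqref{eq:implicit}, so $R(x^j)\le R(z)$ for
$j\ge1$. Convexity gives the first claim. Corollary~\ref{cor:lower} gives
$\Lambda(\tilde x^k)\succeq(1-q^k)Y-q^k\Theta$, and $Y\preceq\Lambda(z)\preceq\Theta$.

(ii): Likewise, $\hat x^k$ is feasible, so a minimiser exists by compactness, and
$\ip c{x^k-\hat x^k}\le0$. Moreover, $\Lambda(\hat x^k)-M_k\preceq2\delta I$. Hence
$\gamma_k\le2\beta\sqrt L\,\delta$. The first claim follows from \eqref{eq:summed} and
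Remark~\ref{rem:shift}. The second follows from \eqref{eq:e}, \eqref{eq:eta}, the inequality
$\theta\eta_k\le\Avg_k\eta_j$, and Lemma~\ref{lem:avg}\,(iii).
\end{proof}

\section{Verification of the source conditions}\label{sec:source}

Fix $\zeta_0,\vartheta>0$. We call an electrode array \emph{$\varsigma$-fine} if all
$\zeta_i\ge\zeta_0$, and $\partial\Omega$ has a measurable partition into sets
$\tilde\Gamma_i\supset\Gamma_i$ with $\diam\tilde\Gamma_i\le\varsigma$ and
$|\Gamma_i|\ge\vartheta|\tilde\Gamma_i|$. Let $(\cV_h)_{h>0}$ be closed subspaces of $H^1(\Omega)$ whose
distance to each fixed element of $H^1(\Omega)$ tends to zero with $h$. We write $S_h$ for the solution
operator of $\cV=\cV_h$, and $S_0$ for that of $\cV=H^1(\Omega)$. In this section, $\cB$ carries the
$L^1$ metric. A \emph{Neumann potential} for $z\in\cB$ is a $w\in H^1(\Omega)$ such that, for some
$f\in L^2(\partial\Omega)$ of zero mean,
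\[
  \int_\Omega z\nabla w\cdot\nabla\varphi=\int_{\partial\Omega}f\varphi
  \quad\text{for all }\varphi\in H^1(\Omega).
\]

\subsection{From Neumann potentials to electrodes}

That fine arrays approximate the continuum model is well known \cite{hyvonen}. We need a version
that is uniform in the conductivity and the mesh.

\begin{lemma}\label{lem:electrodes}
Let $\cK\subset\cB$ be compact and $\cO\subset\cB\times L^2(\Omega;\R^d)^J$ open. Suppose that each
$z\in\cK$ has Neumann potentials with $(z,\nabla w_1,\dots,\nabla w_J)\in\cO$. Then there is
$\varsigma>0$ such that every $\varsigma$-fine array admits a finite set $\Xi\subset\R^L$ and
$r,h_0>0$ with the following property. For all $h<h_0$ and all $z\in\cB$ within distance $r$ of $\cK$,
\begin{equation}\label{eq:open}
  \bigl(z,\nabla S_h(z)\xi^1,\dots,\nabla S_h(z)\xi^J\bigr)\in\cO
  \quad\text{for some }\xi^1,\dots,\xi^J\in\Xi .
\end{equation}
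\end{lemma}

\begin{proof}
We first show that, for all sufficiently fine arrays and all $z\in\cK$, \eqref{eq:open} holds with
$h=0$ and $\Xi=\R^L$. Otherwise it fails along a sequence of arrays of fineness tending to zero, at
points $z_l\to z\in\cK$. As $\cO$ is open, we may choose the Neumann potentials for $z$ to have
continuous boundary data. Let $w$ be one of them, with data $f$. On the $l$th array, set
\[
  \xi_i:=\frac1{|\Gamma_i|}\Bigl(\int_{\Gamma_i}w+\zeta_i\int_{\tilde\Gamma_i}f\Bigr)
  \quad\text{and}\quad
  f_l:=\sum_i\frac{\xi_i-w}{\zeta_i}\chi_{\Gamma_i}.
\]
Then $f_l$ has zero mean and is the sum of two parts. The first is
$\sum_i\zeta_i^{-1}\chi_{\Gamma_i}(|\Gamma_i|^{-1}\int_{\Gamma_i}w-w)$. It tends to zero in
$L^2(\partial\Omega)$: this is clear for continuous $w$, and it depends on $w\in L^2(\partial\Omega)$
through linear maps of norm at most $1/\zeta_0$. The second is
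$\sum_i\chi_{\Gamma_i}|\Gamma_i|^{-1}\int_{\tilde\Gamma_i}f$. It is bounded by
$\norm f_{L^\infty}/\vartheta$ and converges to $f$ when tested with continuous functions.
Thus $f_l\rightharpoonup f$ in $L^2(\partial\Omega)$. For $\varphi_l:=S_0(z_l)\xi-w$, the weak
formulations give
\[
  x_m\norm{\nabla\varphi_l}_{L^2}^2\le\dual{A_{z_l}\varphi_l}{\varphi_l}
  =\int_{\partial\Omega}(f_l-f)\varphi_l+\int_\Omega(z-z_l)\nabla w\cdot\nabla\varphi_l .
\]
Both integrals are $o(1)\norm{\nabla\varphi_l}_{L^2}$. For the first, use that $f_l-f$ has zero
mean, Poincar\'e's inequality, and the compactness of the trace. For the second, use dominated
convergence. Hence $\nabla\varphi_l\to0$. Doing this for each of the $J$ potentials contradicts
the openness of $\cO$.

Now fix such an array. As in the proof of Lemma~\ref{lem:ritz}\,(iii), the $H^1$ norm of
$(S_h(z')-S_h(z))\xi$ is at most an $h$-independent multiple of
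$\norm{(z'-z)\nabla S_h(z)\xi}_{L^2}$. Together with C\'ea's lemma, this shows that
\begin{equation}\label{eq:cea}
  S_h(z')\xi\to S_0(z)\xi\ \text{ in }H^1(\Omega)\quad\text{as } z'\to z \text{ and } h\to0 .
\end{equation}
The voltages chosen for $z\in\cK$ therefore work on a ball around $z$ for all small $h$. Finitely
many such balls cover $\cK$, and hence also an $r$-neighbourhood of $\cK$.
\end{proof}

\subsection{Pixel conductivities}

Let $P_1,\dots,P_J\subset\Omega$ be nonempty disjoint Lipschitz domains whose closures cover
$\overline\Omega$. As in \cite{harrach}, we number them from the boundary inwards: for each $j$, the set
$\overline\Omega\setminus\bigcup_{i>j}\overline{P_i}$ is to be connected and to contain a nonempty
relatively open part of $\partial\Omega$. Let $X$ be the span of the $\chi_{P_j}$, with any inner
product. We use the following consequence of localised potentials \cite{gebauer}.

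\begin{lemma}[{\cite[Lemma 4.4 in the arXiv version]{harrach}}]\label{lem:harrach}
There are $a_1,\dots,a_J>0$ such that every $z\in\cC$ has Neumann potentials $w_1,\dots,w_J$ with
\[
  a_j\int_{P_j}|\nabla w_j|^2>(J-1)\sum_{i\ne j}a_i\int_{P_i}|\nabla w_j|^2
  \quad\text{for } j=1,\dots,J .
\]
\end{lemma}

\begin{theorem}[Verification of Assumption~\ref{ass:source}]\label{thm:pixels}
For every sufficiently fine array there are $c$, $\beta$, and $h_0$ such that
Assumption~\ref{ass:source} holds with $\cT=\cC$ and $\cV=\cV_h$ for all $h<h_0$.
\end{theorem}

\begin{proof}
For $F_1,\dots,F_J\in L^2(\Omega;\R^d)$, let $Q_{ij}:=\int_{P_i}|F_j|^2$, and set
$\bar c:=(1/a_i)_{i=1}^J$. For the fields $F_j=\nabla w_j$ of Lemma~\ref{lem:harrach}, we can write
$\diag(a_i)Q=(I+H)\diag(a_jQ_{jj})$, where $H$ has nonnegative entries and row sums less than one.
The Neumann series shows that $(I+H)^{-1}\mathbf1=(I-H^2)^{-1}(\mathbf1-H\mathbf1)$ has positive
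entries. Thus $Q$ is invertible and $Q^{-1}\bar c$ has positive entries.

Let $\cO_l$ be the set of those $(z,F_1,\dots,F_J)$ for which $Q$ is invertible, $\norm{Q^{-1}}<l$,
and all entries of $Q^{-1}\bar c$ exceed $1/l$. These sets are open and increase with $l$.
The gradient of a Neumann potential with fixed data depends continuously on $z$, and $\cC$ is compact.
So one $\cO_l$ satisfies the hypothesis of Lemma~\ref{lem:electrodes} for $\cK=\cC$.

Fix an array, $\Xi$, and $h_0$ as in that lemma. Given $h<h_0$, $z\in\cC$, and $\norm p\le1$, take
$\xi^j$ from \eqref{eq:open}, with the corresponding $Q$. By Lemma~\ref{lem:ritz}\,(ii), the vector with
entries $b_i:=\ip p{\chi_{P_i}}+\tr D(\chi_{P_i},S_h(z))$ has norm at most some $b_*$ that is
independent of $h$, $z$, and $p$. For $K:=l^2b_*$, the vector $t:=Q^{-1}(K\bar c-b)$ is therefore
nonnegative and uniformly bounded. The matrix $Z:=I+\sum_jt_j\xi^j(\xi^j)^\top\succeq I$ is then
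uniformly bounded as well, and
\[
  \ip Z{\Lambda'(z)\chi_{P_i}}=\tr D(\chi_{P_i},S_h(z))+(Qt)_i=K\bar c_i-\ip p{\chi_{P_i}} .
\]
We conclude by defining $c$ through $\ip c{\chi_{P_i}}=K\bar c_i$.
\end{proof}

As $\beta$ does not depend on $h$, neither do the constants in Theorem~\ref{thm:tracking} and
Corollary~\ref{cor:persistent}.

\begin{remark}[A given array]
Suppose only that $\Lambda'(z_0)$ is injective on $X$, which is the type of hypothesis made in
\cite[\S3.4]{jnv}. Then Assumption~\ref{ass:source} holds on a neighbourhood $\cT$ of $z_0$ for the
explicit weight $c=K\Lambda'(z_0)^*I$ with $K$ large. Indeed, near $z_0$ the operators $\Lambda'(z)^*$
have uniformly bounded right inverses. We can thus take $Z=KI+Z'$ with
$\norm{Z'}=O(1+K\norm{\Lambda'(z)-\Lambda'(z_0)})$, so that $Z\succeq I$. The initial guess remains arbitrary.
\end{remark}

\subsection{Inclusions of unknown shape}

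We finally consider two-phase flows, as in the experiments of \cite{jnv}. We take the bounds to be the
known conductivities of the two phases. An \emph{inclusion conductivity} is a function
$x_\Sigma:=x_m\chi_\Sigma+x_M\chi_{\Omega\setminus\Sigma}$, where $\Sigma\subset\Omega$ is compact and
$\Omega\setminus\Sigma$ is connected. The set $\Sigma$ needs no regularity, and may be empty or
disconnected.

\begin{theorem}[Verification of Assumption~\ref{ass:approx}]\label{thm:inclusions}
Let $\cK$ be an $L^1$-compact set of inclusion conductivities, and $\omega>0$. For every sufficiently
fine array there are $\beta,r,h_0>0$ such that Assumption~\ref{ass:approx} holds for $\cV=\cV_h$ and
all $h<h_0$, with $\cT$ the $r$-neighbourhood of $\cK$ in $\cB$.
\end{theorem}

\begin{proof}
On $\cB\times L^2(\Omega;\R^d)$, define the continuous function
\[
  \Psi(z,F):=\int_\Omega\bigl((2-|F|^2)_+(z-x_m)+|F|^2(x_M-z)\bigr).
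\]
For $x\in\cB$ and $y:=x-z$, treating the two signs of $y$ separately shows that
$\int_\Omega(|y|-y+|F|^2y)\le\Psi(z,F)$. If $F=\nabla S_h(z)\xi$ and $\Psi(z,F)<\omega$, this gives the
required inequality for $Z=\xi\xi^\top$. By Lemma~\ref{lem:electrodes} with $\cO=\{\Psi<\omega\}$, it
thus suffices to find for each $x_\Sigma$ a Neumann potential $w$ with $\Psi(x_\Sigma,\nabla w)<\omega$.

By Vitali's covering theorem, there is a finite union $U\subset\Omega\setminus\Sigma$ of disjoint closed
balls with $2(x_M-x_m)|\Omega\setminus(\Sigma\cup U)|<\omega$. As $d\ge2$, the set
$\Omega\setminus(\Sigma\cup U)$ is connected. Choose $\varphi_0\in C_c^\infty(\Omega\setminus\Sigma)$ that
is affine near $U$, with $|\nabla\varphi_0|=2$ there. The integrand of
$\Psi(x_\Sigma,\nabla\varphi_0)$ vanishes on $\Sigma\cup U$. Elsewhere the integrand is at most
$2(x_M-x_m)$, whatever the field. It is therefore enough to approximate $\nabla\varphi_0$ in
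$L^2(\Sigma\cup U;\R^d)$ by gradients of Neumann potentials.

We use the usual duality proof of Runge approximation. Let $F\in L^2(\Sigma\cup U;\R^d)$ be orthogonal
to all these gradients, and let $\psi\in H^1(\Omega)$ solve
\[
  \int_\Omega x_\Sigma\nabla\psi\cdot\nabla\varphi=\int_{\Sigma\cup U}F\cdot\nabla\varphi
  \quad\text{for all }\varphi\in H^1(\Omega).
\]
Testing with Neumann potentials gives $\int_{\partial\Omega}f\psi=0$ for all $f$ of zero mean.
After subtracting a constant, $\psi\in H_0^1(\Omega)$. Its extension by zero is harmonic in
$\R^d\setminus(\Sigma\cup U)$ and vanishes outside $\overline\Omega$. By analyticity and connectedness,
$\psi=0$ on $\Omega\setminus(\Sigma\cup U)$. Since $\nabla\cdot\nabla\varphi_0=0$ on $\Sigma\cup U$,
\[
  \int_{\Sigma\cup U}F\cdot\nabla\varphi_0=x_M\int_\Omega\nabla\psi\cdot\nabla\varphi_0
  =-x_M\int_\Omega\psi\,\nabla\cdot\nabla\varphi_0=0 .
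\]
Hence $\nabla\varphi_0$ lies in the closure of the space of gradients, as required.
\end{proof}

\begin{remark}[Tracking to a prescribed accuracy]
Let the true conductivities be $x_{\Sigma_k}\in\cK$. Given a tolerance, we choose $\omega$, then the
array, and then $\alpha$. Next, we take a pixel space $X$ and apply Theorem~\ref{thm:l1} to the pixel
averages $\hat x^k$ of $x_{\Sigma_k}$. By compactness and \eqref{eq:cea}, for fine pixels and meshes
these lie in $\cT$, are uniformly close to $x_{\Sigma_k}$ in $L^1$, and produce nearly the same data.
With the identity predictor, $\pi_k$ and $\tilde s_k$ are at most a mesh-independent multiple of
$|\Sigma_k\mathbin\triangle\Sigma_{k-1}|$. The long-run mean of $\norm{x^k-x_{\Sigma_k}}_{L^1}$ is thus
below the tolerance once the mean square noise and the mean of
$|\Sigma_k\mathbin\triangle\Sigma_{k-1}|/\eps$ are small enough. Only means matter, so inclusions may
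occasionally appear or vanish.
\end{remark}

\begin{remark}[Scope]
Our results concern the one-sided data term \eqref{eq:objective}, and use the whole conductance matrix
on each frame. The required fineness of the array and the constant $\beta$ come from compactness
arguments, as does the weight $c$ of Theorem~\ref{thm:pixels}. They reflect the ill-posedness of EIT and
must be expected to deteriorate quickly with the resolution. The damping in
Assumption~\ref{ass:basic}\,(iii) is conservative at high contrast. We have not tested the method numerically.
\end{remark}

\appendix
\section{Technical averaging estimates}

For a real sequence $(f_k)_{k\ge1}$, let $\Sum_nf_k:=\sum_{k=1}^{n-1}f_k+f_n/\theta$.

\begin{lemma}\label{lem:avg}
For all $n\ge1$:
\begin{enumerate}
  \item $\Sum_n\bigl(\sum_{j=1}^kq^{k-j}f_j\bigr)=\theta^{-1}\sum_{j=1}^nf_j$. In particular,
    $\Sum_n\Avg_kf_j=\sum_{j=1}^nf_j$ and $\Sum_nq^k\le1/\theta$.
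  \item $\Sum_n\sigma_k\le\max\{96,8\Delta\}\sum_{k=2}^n\min\{s_k/\eps,s_k^2/\eps^2\}$.
  \item If $s_k\le s$ for all $k$, then $\sigma_n\le2s^2/\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the coefficient of $f_j$ is $\sum_{k=j}^{n-1}q^{k-j}+q^{n-j}/\theta=1/\theta$.

For the rest of the proof, redefine $\hat x^j:=\hat x^1$ for $j\le0$, so that $s_i=0$ for $i\le1$ and
$\sigma_k=\theta\sum_{j\le k}q^{k-j}\norm{\hat x^j-\hat x^k}^2$. Then (iii) follows from
$\theta\sum_{l\ge0}l^2q^l\le2/\theta^2$.

For (ii), write $s_i=a_i+b_i$, where $a_i=s_i$ if $s_i\le\eps$, and $a_i=0$ otherwise. With sums over
$j<i\le k$,
\[
  \norm{\hat x^j-\hat x^k}^2\le\Bigl(\sum a_i+\min\Bigl\{\Delta,\sum b_i\Bigr\}\Bigr)^2
  \le2(k-j)\sum a_i^2+2\Delta\sum b_i .
\]
Summing the geometric series over $j<i$ gives
\[
  \sigma_k\le2\sum_{i=2}^kq^{k-i}\Bigl(\bigl(k-i+\tfrac1\theta\bigr)a_i^2+\Delta b_i\Bigr).
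\]
We have $\sum_{l\ge0}q^l(l+1/\theta)\le2/\theta^2$, and $q^l(l+1/\theta)\le1/\theta$ for each $l\ge0$.
Together with (i), this yields $\Sum_n\sigma_k\le\sum_{i=2}^n(6a_i^2/\theta^2+2\Delta b_i/\theta)$.
The claim follows from $\theta=\eps/4$.
\end{proof}

\end{document}
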